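# SUPERCONVERGENCE OF AN INEXACT BUNDLE METHOD FOR TWO-STAGE LINEAR PROGRAMS WITH NORMAL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact bundle methods are known to return solutions that are about as accurate as their oracle. We show that they can do much better with the collinearity oracle of Oliveira, Sagastizábal, and Scheimberg, which skips scenarios that are parallel, up to a tolerance $\epsilon$, to one already solved. We consider a bounded first stage and a complete, strictly dual feasible recourse with $m\ge5$ rows. Only the right-hand side is random, and it is represented by $N\ge\epsilon^{-(m+3)/2}$ independent draws from a nondegenerate normal law. With high probability, and up to powers of $\ln N$, the oracle error is $O(\epsilon)$, whereas the optimality gap of the unmodified method is $O(\epsilon^2)$ plus a multiple of the stopping tolerance. Both exponents are best possible. If the scenarios are listed in an unfavorable order, the gap can be of order $\epsilon$.

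**Key words.** two-stage stochastic linear programs, bundle methods, inexact oracles, random sequential packing

**AMS subject classifications.** 90C15, 90C25, 60D05

## 1. Introduction.

A decomposition method for a two-stage stochastic program typically spends most of its time on second-stage subproblems. Skipping some of them makes the iterations cheap and the cuts inexact. To decide how many can be skipped, one needs to know how errors in the cuts are passed on to the final decision.

We examine this matter for the collinearity strategy of Oliveira, Sagastizábal, and Scheimberg [13]. Their oracle scans the scenarios in order. It skips a scenario when the cosine between its right-hand side and that of a retained scenario exceeds $1-\epsilon$. The dual solutions of the retained scenarios form a *pool*, from which each skipped scenario takes the best element. The resulting cuts are fed to Kiwiel's proximal bundle method [9]. It is proved in [13] that the oracle error is bounded, but the role of $\epsilon$ is explored only by experiment. For problems with deterministic second-stage costs, the average optimality gaps reported there never exceed 0.02%. We ask how the gap depends on $\epsilon$.

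The general theory bounds the gap by a multiple of the oracle error. This is the form of the guarantees in [9], in the unified analysis [12], and in the complexity study of L-shaped methods [1]. Methods with on-demand accuracy [11] improve the solution by improving the oracle. Pools of dual solutions go back at least to stochastic decomposition [8], and [10] bounds the probability that a pool contains an optimal solution for a new scenario. To our knowledge, no existing analysis of these methods gives a gap of smaller order than the oracle error. That error, in turn, decays slowly. With $m$ rows, a pool of $n$ points has a worst-case error of order $n^{-2/(m-1)}$, as for any approximation by affine minorants [6], [7]. For the collinearity oracle this order is $\epsilon$.

Our main result, Theorem 4.1, is that the gap is at most of order $\epsilon^2$, up to logarithms. It concerns the method exactly as implemented in [13]. It requires Assumption 1 below (in particular, independent normal right-hand sides), $m\ge5$, and $N\ge\epsilon^{-(m+3)/2}$. Under these conditions a gap $\delta$ is guaranteed with about $\delta^{-(m-1)/4}$ subproblems per iteration. This is the square root of the worst-case number needed to make the oracle itself $\delta$-accurate.

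The explanation has two parts. First, the error of a fixed pool is a nonnegative function averaged against a smooth density, so its slope is about as small as its value. Under quadratic growth, a perturbation with slope $\eta$ costs only $O(\eta^2)$, a classical principle of sensitivity analysis [3, sect. 4.4]. Second, the oracle rebuilds its pool at every point. Its error is therefore discontinuous, and a jump can trap the bundle method. Most of our work consists in showing that the error lies uniformly within about $\epsilon^2$ of a function with slope about $\epsilon$. To this end we view the selection of scenarios as a random sequential packing of the sphere. The idea that such packings react only locally to a perturbation comes from stabilization theory [14], and our version adapts an argument for greedy independent sets [2]. We also use Dudley's parallel-body construction [6].

Section 2 describes the problem and the oracle. Section 3 shows that errors with small slope have a second-order effect on the bundle method. Section 4 proves that the collinearity oracle has errors of this kind. Section 5 gives two examples, one for the exponents and one for the order of the scenarios, and section 6 discusses the scope of the results.

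## 2. General setting.

We consider the problem

$$\min_{x\in X}\ F(x):=c^\top x+\Phi(a(x)),\qquad a(x):=\bar h-Tx,\qquad \Phi(a):=\mathbb E[s(a+\xi)],$$

where the second-stage value is

$$s(d):=\min\{q^\top y: Wy=d,\ y\ge0\}=\max_{u\in\Pi}u^\top d,\qquad \Pi:=\{u\in\mathbb R^m:W^\top u\le q\}.$$

The method is applied to the version with $N$ equiprobable scenarios,

$$f(x):=c^\top x+\Phi_N(a(x)),\qquad \Phi_N(a):=\frac1N\sum_{j=1}^N s(a+\xi_j).$$

The minima of $F$ and $f$ over $X$ are denoted by $F_*$ and $f_*$.

**Assumption 1.**

- The set $X$ is a nonempty bounded polyhedron.
- The data $q,T,W$ are deterministic, and $\Pi$ is bounded with nonempty interior (complete recourse and strict dual feasibility).
- The vector $\xi$ is normal, with mean zero and positive definite covariance $\Sigma$.
- The scenarios $\xi_1,\dots,\xi_N$ are independent copies of $\xi$.

Let $K$ be the diameter of $\Pi$. Fix $R\ge1+\max_X\|a(x)\|$ and put $\mathbb B:=\{a:\|a\|\le R\}$. The letter $C$ denotes positive constants that depend only on $m,\Sigma,R$ and may change from line to line.

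Let $\sigma$ be the least eigenvalue of $\nabla^2\Phi$ over $\mathbb B$, and $w$ the minimal width of $\Pi$. Then

$$\|\nabla^2\Phi\|\le CK\ \text{ on }\mathbb R^m,\qquad \sigma\ge w\,(w/K)^{m-1}/C. \tag{2.1}$$

Strong convexity in this setting is due to Schultz [15]. To check (2.1), translate $\Pi$ so that $0\in\Pi$. The upper bound follows from $\nabla^2\Phi(a)=\mathbb E[\nabla s(a+\xi)\xi^\top]\Sigma^{-1}$, and it also holds if $\Pi$ is replaced by a finite subset. For a unit vector $v$ and $\|y\|\le w/(8K)$ we have $s(y+v)+s(y-v)-2s(y)\ge w/2$. Hence the measure $\partial_v^2s$ gives mass at least $w(w/K)^{m-1}/C$ to the ball of radius 2, where the density of $a+\xi$ is bounded below.

We now recall Inexact Oracle 1 of [13], with the selection procedure of [13, sect. 5.1.1]. Its parameter, called $\epsilon_{\cos}$ there, is $\epsilon\in(0,1/4]$. The angle $\theta:=\arccos(1-\epsilon)$ satisfies $2\epsilon\le\theta^2\le3\epsilon$.

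**Inexact Oracle (collinearity strategy).**

*Step 0 (selection).* Given $x$, put $b:=a(x)$. Let $\omega_j$ be the unit vector in the direction of $b+\xi_j$ (arbitrary if $b+\xi_j=0$). For $j=1,\dots,N$, put $j$ in the set $I=I(b)$ unless some $i\in I$ with $i<j$ satisfies $\angle(\omega_i,\omega_j)<\theta$.

*Step 1 (pool).* For $i\in I$, find $u_i\in\Pi$ maximizing $u^\top(b+\xi_i)$. Put $\vartheta_i:=u_i$ and $D(b):=\{u_i:i\in I\}$.

*Step 2 (estimates).* For $j\notin I$, let $\vartheta_j$ maximize $u^\top(b+\xi_j)$ over $D(b)$. Return

$$f_x:=c^\top x+\frac1N\sum_j\vartheta_j^\top(b+\xi_j),\qquad g_x:=c-T^\top\bar\vartheta_x,\qquad \bar\vartheta_x:=\frac1N\sum_j\vartheta_j .$$

Ties may be broken in any way. For a pool $D$, that is, a finite nonempty subset of $\Pi$, define the *residual* and its two averages by

$$r_D(d):=s(d)-\max_{u\in D}u^\top d,\qquad \mathcal E(a,D):=\mathbb E[r_D(a+\xi)],\qquad \mathcal E_N(a,D):=\frac1N\sum_j r_D(a+\xi_j).$$

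The residual is nonnegative, positively homogeneous, and $K$-Lipschitz. With $D=D(a(x))$, the cut generated at $x$ satisfies

$$L_x(y):=f_x+g_x^\top(y-x)\le f(y;D):=f(y)-\mathcal E_N(a(y),D) \tag{2.2}$$

for all $y$, with equality at $y=x$.

## 3. Inexact bundle methods with slowly varying errors.

We begin with a simplified situation, in which the pool is frozen and expectations are exact. Here the quadratic effect holds for every $m$, with explicit constants. Throughout, $x^\circ$ is a minimizer of $F$ over $X$, and $\rho(x):=\|T(x-x^\circ)\|$.

**Proposition 3.1 (frozen pool).** *Under Assumption 1, let $D$ be any pool, let $\hat x$ minimize $F_D:=F-\mathcal E(a(\cdot),D)$ over $X$, and suppose $\varepsilon_D:=F(\hat x)-F_D(\hat x)>0$. Then*

$$F(\hat x)-F_*\le\frac{\|\Sigma^{-1}\|}{\sigma}\,\varepsilon_D^2\,\ln\Big(1+\frac{\|\Sigma\|K^2}{\varepsilon_D^2}\Big).$$

*Proof.* Put $a=a(\hat x)$, $Y=r_D(a+\xi)/\varepsilon_D$, $\chi=\Sigma^{-1/2}\xi$, and $v=\mathbb E[Y\chi]$. Differentiating the normal density gives $\nabla_a\mathcal E(a,D)=\varepsilon_D\Sigma^{-1/2}v$. Since $Y\ge0$ has mean one, Jensen's inequality yields $\mathbb E[Y(v^\top\chi-\ln Y)]\le\ln\mathbb E[e^{v^\top\chi}]=\|v\|^2/2$. By Jensen's inequality again and the Gaussian Poincaré inequality [5],

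$$\|v\|^2/2\le\mathbb E[Y\ln Y]\le\ln\mathbb E[Y^2]\le\ln(1+\|\Sigma\|K^2/\varepsilon_D^2).$$

Finally, $\nabla F_D(\hat x)^\top(x^\circ-\hat x)\ge0$, so strong convexity gives

$$F(\hat x)-F_*\le\|\nabla_a\mathcal E\|\rho(\hat x)-\tfrac\sigma2\rho(\hat x)^2\le\|\nabla_a\mathcal E\|^2/(2\sigma).\qquad∎$$

The actual method does not minimize any single function $F_D$, because it combines cuts and compares values coming from different pools. We recall its main steps from [9], [13], omitting the rules for updating the stepsize and the bundle.

**Algorithm 1 (inexact bundle method).** Iteration $k$ starts from a serious point $x^k\in X$ with oracle value $f_x^k$, a stepsize $t_k>0$, and a model $\check f_k$. The model is a maximum of past cuts, including the latest one.

*Step 1 (trial point).* Let $z^{k+1}$ minimize $\check f_k+\|\cdot-x^k\|^2/(2t_k)$ over $X$. Put

$$p^k:=\frac{x^k-z^{k+1}}{t_k},\quad v_k:=f_x^k-\check f_k(z^{k+1}),\quad \alpha_k:=v_k-t_k\|p^k\|^2,\quad V_k:=\max\{\|p^k\|,\alpha_k\}.$$

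*Step 2 (stopping test).* Stop if $V_k\le\epsilon_V$.

*Step 3 (noise attenuation).* If $v_k<-\alpha_k$, multiply $t_k$ by 10 and return to Step 1.

*Step 4 (descent test).* Call the oracle at $z^{k+1}$. This point becomes the serious point if its oracle value is at most $f_x^k-\kappa v_k$, for a fixed $\kappa\in(0,1)$.

The next result says that a constant offset in the oracle costs nothing, and that a slope $\eta$ costs $O(\eta^2)$.

**Lemma 3.2 (errors with small slope).** *Under Assumption 1, suppose there are $\gamma\in\mathbb R$ and $\eta,\zeta\ge0$ such that*

$$|f(y;D)-F(y)-\gamma|\le\eta\,(\rho(y)+\rho(z))+\zeta \tag{3.1}$$

*for all $y,z\in X$ and every pool $D$ that the oracle may produce at $z$. Then, at every pass through Step 1,*

$$F(x^k)-F_*\le58\,\eta^2/\sigma+8\zeta+2(1+\operatorname{diam}X)V_k .$$

*Proof.* Consider the cut generated at $z$ with pool $D$, and put $y=(z+x^\circ)/2$ and $t=\rho(z)$. Strong convexity gives $2F(y)-F(z)\le F_*-\sigma t^2/4$. By (2.2) and (3.1),

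$$L_z(x^\circ)=2L_z(y)-L_z(z)\le2f(y;D)-f(z;D)\le F_*+\gamma-\tfrac{\sigma}{4}t^2+5\eta t+3\zeta .$$

Maximizing over $t$, we obtain $\check f_k(x^\circ)\le F_*+\gamma+25\eta^2/\sigma+3\zeta$. The optimality condition in Step 1 gives

$$\check f_k(x^\circ)\ge f_x^k-\alpha_k+(p^k)^\top(x^\circ-x^k)\ge f_x^k-(1+\operatorname{diam}X)V_k .$$

Finally, (3.1) with $y=z=x^k$ gives $f_x^k\ge F(x^k)+\gamma-2\eta\rho(x^k)-\zeta$. Since $F(x^k)-F_*\ge\frac\sigma2\rho(x^k)^2$, we have $2\eta\rho(x^k)\le\frac12(F(x^k)-F_*)+4\eta^2/\sigma$. Combining these inequalities proves the claim. ∎

## 4. The error of the collinearity oracle.

This section is devoted to the following result. In its statement, $\nabla\Phi(a(x))$ is the expected second-stage dual solution.

**Theorem 4.1 (superconvergence).** *Let Assumption 1 hold, with $m\ge5$, $\epsilon\le1/4$, and $N\ge\epsilon^{-(m+3)/2}$. There is a constant $C=C(m,\Sigma,R)$ such that, for every $\lambda\ge\ln N$, the following holds with probability at least $1-e^{-\lambda}$, where $\Lambda:=C\lambda^C$.*

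(i) *For every $x\in X$,*

$$0\le f(x)-f_x\le\Lambda K\epsilon\qquad\text{and}\qquad\|\bar\vartheta_x-\nabla\Phi(a(x))\|\le\Lambda K\epsilon .$$

(ii) *For every starting point and every choice of parameters in Algorithm 1, each pass through Step 1 satisfies*

$$\max\{f(x^k)-f_*,\ F(x^k)-F_*\}\le\Lambda\,\frac{(K\epsilon)^2}{\sigma}+3(1+\operatorname{diam}X)V_k .$$

When the algorithm stops, $V_k\le\epsilon_V$. Note that $C$ does not depend on the number of first-stage variables or on the number of vertices of $\Pi$.

We fix some conventions for the proof. Residuals and increments of $\Phi_N-\Phi$ are invariant under translations of $\Pi$, and they scale with $\Pi$. Until section 4.4 we therefore take $0\in\Pi$ and $K=1$.

The symbol $\Lambda$ stands for any quantity of the form $C\lambda^C$. A bound is *likely* if, for every $\lambda\ge\ln N$, it holds with probability at least $1-e^{-\lambda}$. Replacing $\lambda$ by a constant multiple, we see that $N^C$ likely bounds with common constants are likely simultaneously.

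Put $n:=\theta^{1-m}$. The hypotheses on $m$ and $N$ give

$$1/n\le\theta^4\qquad\text{and}\qquad n/N\le\theta^4. \tag{4.1}$$

The selected directions are $\theta$-separated. Hence there are at most $Cn$ of them, and at most $Ct^{m-1}$ in any spherical cap of radius $t\theta$ with $t\ge1$. We call this the *packing bound*.

Let $\nu$ be the uniform probability measure on the unit sphere $S$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1(\nu)$ and $L^2(\nu)$. The direction of $a+\xi$ has a density $\psi_a$ with respect to $\nu$. Polar coordinates also give $\mathcal E(a,D)=\int r_D\tilde\psi_a\,d\nu$ for a weight $\tilde\psi_a$. Both $\psi_a(\omega)$ and $\tilde\psi_a(\omega)$ are smooth and positive, so on $\mathbb B\times S$ they lie in $[1/C,C]$ and have gradients bounded by $C$. In particular, for $a,a'\in\mathbb B$,

$$\mathcal E(a,D)\le C\|r_D\|_1,\qquad|\mathcal E(a,D)-\mathcal E(a',D)|\le C\|r_D\|_1\|a-a'\|. \tag{4.2}$$

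Finally, let $Y_j\in[0,1]$ be adapted random variables with conditional means $y_j$. Each of the inequalities

$$\sum_jy_j\le2\sum_jY_j+2\lambda,\qquad\sum_jY_j\le2\sum_jy_j+\lambda \tag{4.3}$$

fails with probability at most $e^{-\lambda}$. Indeed, $e^{-Y}\le1-Y/2$ and $e^Y\le1+2Y$ on $[0,1]$, so $\exp\sum_j(y_j/2-Y_j)$ and $\exp\sum_j(Y_j-2y_j)$ have expectation at most one.

### 4.1. Properties of the selection.

In sections 4.1 and 4.2 the point $b\in\mathbb B$ is fixed. The dual solution is unique for almost every direction, so we may write $u_i=u(\omega_i)$ for a fixed measurable selection $u(\cdot)$.

Let $\mu$ be the law of $\omega_1$. Let $U_j$ be the set of directions at angle at least $\theta$ from every $\omega_i$ with $i\in I$ and $i\le j$. Thus $U_0=S$, and $j\in I$ if and only if $\omega_j\in U_{j-1}$. We write $\#G$ for the number of selected directions in a set $G$.

Two indices are *neighbors* if their directions make an angle less than $\theta$. An index set $I'$ *obeys the rule at $j$* if $j$ belongs to $I'$ exactly when $j$ has no earlier neighbor in $I'$.

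**Lemma 4.2 (coverage and locality).** *Each of the following is likely.*

(i) *For all caps $H$ of radius $\theta$, $\ \sum_{j=1}^N\mu(U_{j-1}\cap H)\le\Lambda$.*

(ii) *For a Borel set $G\subset S$ given in advance, $\nu(G)\le\Lambda(1+\#G)/n$.*

(iii) *The bound in* (ii) *holds simultaneously for all intersections of $S$ with convex cones.*

(iv) *For every $\Omega\subset S$ and every $I'$ that obeys the rule at all $j$ with $\omega_j\notin\Omega$, each index in the symmetric difference $I\triangle I'$ has its direction within angle $\Lambda\theta$ of $\Omega$.*

*Proof.* For a given $G$, apply (4.3) to the indicators of the events $\{j\in I,\ \omega_j\in G\}$. With probability at least $1-e^{-\lambda}$,

$$\sum_j\mu(U_{j-1}\cap G)\le2\,\#G+2\lambda. \tag{4.4}$$

Every cap of radius $\theta$ lies in one of $Cn$ fixed caps of radius $2\theta$, and each of these contains at most $C$ selected directions. This proves (i).

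For (ii), the sets $U_j$ decrease, so (4.4) gives $\mu(U_N\cap G)\le(2\#G+2\lambda)/N$. Let $\pi_0\le C/n$ be the largest $\mu$-measure of a cap of radius $\theta$. The mass $\mu(G\cap U_{j-1}\setminus U_j)$ covered at step $j$ is at most $\pi_0$. By Fubini's theorem, its conditional mean is at most $\pi_0\,\mu(G\cap U_{j-1})$. The second inequality in (4.3) and (4.4) then give $\mu(G\setminus U_N)\le\pi_0(4\#G+5\lambda)$. We add the two bounds and use $N\ge n$ and $\nu\le C\mu$.

For (iii), we may assume that the cone has $\nu$-measure $v\ge1/n$. By John's theorem, its intersection with the unit ball contains an ellipsoid of volume at least $v/C$. All semiaxes of this ellipsoid are at least $1/(Cn)$. It therefore contains a simplex of volume at least $v/C$ whose vertices lie on a fixed grid of mesh $1/(Cn)$. There are at most $N^C$ such simplices, and it suffices to apply (ii) to their radial projections.

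For (iv), divide the indices into the blocks $[t,2t)$, $t=1,2,4,\dots$. A *chain* in a block is a sequence $j_0<\dots<j_\ell$ of its indices, all with directions in $U_{t-1}$, in which consecutive indices are neighbors. Item (i) implies that $\mu(U_{t-1}\cap H)\le\Lambda/t$ for all caps $H$ of radius $\theta$. This last event is determined by the first $t-1$ scenarios. On it, the conditional expected number of chains is at most

$$\binom{t}{\ell+1}\Big(\frac\Lambda t\Big)^{\ell}\le N\Big(\frac{e\Lambda}{\ell}\Big)^{\ell}\le e^{-2\lambda}\qquad\text{for }\ell:=\lceil e^2\Lambda+3\lambda\rceil .$$

It is thus likely that no block contains a chain of this length. Assume so.

Suppose that all indices of $I\triangle I'$ below $t$ lie within angle $\varrho\ge0$ of $\Omega$. Let $j\in I\triangle I'$ belong to the block $[t,2t)$ and lie farther than $\varrho+\theta$ from $\Omega$. Both sets obey the rule at $j$, and they agree on the neighbors of $j$ below $t$. One of the sets contains $j$, so $\omega_j\in U_{t-1}$. The other does not, so $j$ has an earlier neighbor in $I\triangle I'$, necessarily in the same block. If $j$ were farther than $\varrho+(\ell+1)\theta$ from $\Omega$, repeating this step would produce a chain. Hence $\varrho$ grows by at most $(\ell+1)\theta$ per block, and there are at most $C\lambda$ blocks. ∎

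We next show that the pool $D=D(b)$ remains accurate when a few of its elements are changed. For $B\subset I$, write $D_{-B}:=\{u_i:i\in I\setminus B\}$, with the convention $r_\emptyset:=1$ on $S$. For integers $\ell\ge1$ put

$$\bar r_\ell:=\max_{|B|<\ell}r_{D_{-B}} .$$

**Lemma 4.3 (robustness of the pool).** *It is likely that the following holds for all $\ell\ge1$.*

(i) $\|\bar r_\ell\|_2^2\le\Lambda\ell\,\theta^4$.

(ii) *If $D'$ consists of $D_{-B}$, with $|B|<\ell$, and fewer than $\ell$ further points of $\Pi$, then*

$$\nu\{r_{D'}\ne r_D\}\le\Lambda\ell^2/n\qquad\text{and}\qquad\|r_{D'}-r_D\|_1\le\Lambda\ell^2\theta^4 .$$

*Proof.* Following [6], consider $P(\omega):=u(\omega)+\omega$. This point lies on the boundary of the sum of $\Pi$ and the unit ball. With $u=u(\omega)$ and $u'=u(\omega')$,

$$s(\omega)-u'^\top\omega=(u-u')^\top\omega\le(u-u')^\top(\omega-\omega')\le\tfrac14\|P(\omega)-P(\omega')\|^2. \tag{4.5}$$

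That boundary is the image of the sphere of radius 2 under the nearest-point map, which is nonexpansive. For each $\varrho=2^i\theta\le1$, $i\ge0$, it can therefore be divided into $C\varrho^{1-m}$ Borel pieces of diameter at most $\varrho$. Apply Lemma 4.2(ii) to the preimages of all these pieces under $P$. If $\bar r_\ell(\omega)>\varrho^2$, then by (4.5) the preimage containing $\omega$ has fewer than $\ell$ selected directions. Since $m\ge5$,

$$\nu\{\bar r_\ell>\varrho^2\}\le\Lambda\ell\,\varrho^{1-m}/n\le\Lambda\ell\,(\theta/\varrho)^4 .$$

As $\bar r_\ell\le1$, summing over the at most $C\lambda$ scales gives (i).

If $r_{D'}(\omega)>r_D(\omega)$, then for some $i\in B$ the direction $\omega$ lies in the convex cone where $u_i$ is strictly better than every element of $D_{-B}$. This cone contains no $\omega_l$ with $l\in I\setminus B$, because $u_l$ is optimal at $\omega_l$. If $r_{D'}(\omega)<r_D(\omega)$, then $\omega$ lies in the convex cone where one of the added points is strictly better than every element of $D$. This cone contains no selected direction. Lemma 4.2(iii) now gives the first bound in (ii). The second follows from $|r_{D'}-r_D|\le\bar r_\ell$, the Cauchy–Schwarz inequality, and (4.1). ∎

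### 4.2. The pool generated at a fixed point.

Put $a^\circ:=a(x^\circ)$. We measure the quality of the pool generated at $b$ by

$$Z(b):=\mathcal E(a^\circ,D(b)),\qquad\bar Z(b):=\mathbb E[Z(b)].$$

We need the following moment inequality, obtained by applying [4, Thms. 2 and 4] to $-Z$. Let $Z$ be a bounded function of independent variables. Let $Z_j'$ be its value when the $j$th variable is replaced by an independent copy, and let $\mathbb E'$ denote expectation over the copies. Suppose that $\sum_j\mathbb E'(Z_j'-Z)_+^2\le\Gamma^2$ and that $(Z_j'-Z)_+\le\Gamma$ for all $j$, where $\Gamma$ is a random variable. Then, with an absolute constant $C$,

$$\big(\mathbb E|Z-\mathbb EZ|^\lambda\big)^{1/\lambda}\le C\lambda\,\big(\mathbb E\,\Gamma^\lambda\big)^{1/\lambda}\qquad\text{for all }\lambda\ge2. \tag{4.6}$$

**Proposition 4.4.** *For each $b\in\mathbb B$, it is likely that $|Z(b)-\bar Z(b)|\le\Lambda\theta^4$. Moreover, $\bar Z$ is Lipschitz on $\mathbb B$ with constant $C(\ln N)^C\theta^2$.*

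*Proof.* Regard $Z=Z(b)$ as a function of $\omega_1,\dots,\omega_N$, and suppose that these satisfy the conclusions of Lemmas 4.2 and 4.3. Replace $\omega_j$ by any $\omega_j'$, run the selection again, and let $I_j'$ be the result with the index $j$ removed. Define $\Omega_j$ as the union of

- the point $\omega_j$, if $j\in I$, and
- the cap of radius $\theta$ around $\omega_j'$, if $\omega'_j\in U_{j-1}$.

With respect to the original directions, $I_j'$ obeys the rule at every $l$ with $\omega_l\notin\Omega_j$. For $l\ne j$, this is because the new direction is either not selected or too far away to block $l$. For $l=j$, we have $j\notin I$, and the two selections agree before $j$.

By Lemma 4.2(iv), the directions indexed by $B_j:=I\setminus I_j'$ lie within angle $\Lambda\theta$ of $\Omega_j$. The packing bound gives $|B_j|<\ell$ for an integer $\ell\le\Lambda$ independent of $j$ and $\omega_j'$. Also, for $i\in I$ and a suitable cap $H_i$ of radius $\Lambda\theta$ around $\omega_i$,

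$$\sum_j\mathbb P'(i\in B_j)\le\#H_i+\sum_j\mu(U_{j-1}\cap H_i)\le\Lambda. \tag{4.7}$$

Here we covered $H_i$ by $\Lambda$ caps of radius $\theta$ and used Lemma 4.2(i).

Partition $S$ into sets $S_i$, $i\in I$, such that $u_i$ is a best element of $D$ on $S_i$. The set $A_j:=\{r_{D_{-B_j}}>r_D\}$ is contained in $\bigcup_{i\in B_j}S_i$, and $\nu(A_j)\le\Lambda/n$ by Lemma 4.3(ii). The new pool contains $D_{-B_j}$, so $(Z_j'-Z)_+\le C\int_{A_j}\bar r_\ell\,d\nu$. Consequently,

$$(Z_j'-Z)_+\le C\sum_{i\in B_j}\int_{S_i}\bar r_\ell\,d\nu,\qquad(Z_j'-Z)_+^2\le\frac\Lambda n\sum_{i\in B_j}\int_{S_i}\bar r_\ell^{\,2}\,d\nu .$$

By (4.7), Lemma 4.3(i), and (4.1), the following bounds are therefore likely:

$$\sum_j\mathbb E'(Z_j'-Z)_+\le\Lambda\theta^2,\qquad\sum_j\mathbb E'(Z_j'-Z)_+^2\le\Lambda\theta^8,\qquad\sup_{j,\,\omega_j'}(Z_j'-Z)_+\le\Lambda\theta^4. \tag{4.8}$$

These tail estimates are valid for every $\lambda\ge\ln N$. Integrating them shows that the $L^\lambda$ norms of the left-hand sides satisfy bounds of the same form. The first assertion follows from (4.6) and Markov's inequality.

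The mean $\bar Z(b)$ depends on $b$ only through the joint density $\prod_j\psi_b(\omega_j)$. The vector $\nabla_b\ln\psi_b(\omega_j)$ is bounded by $C$, has mean zero, and is independent of $Z_j'$. Hence

$$\|\nabla\bar Z(b)\|=\Big\|\sum_j\mathbb E\big[(Z-Z_j')\nabla_b\ln\psi_b(\omega_j)\big]\Big\|\le C\sum_j\mathbb E|Z-Z_j'| .$$

By symmetry, $\mathbb E|Z-Z_j'|=2\,\mathbb E(Z_j'-Z)_+$. The moment form of the first bound in (4.8), with $\lambda=\ln N$, completes the proof. ∎

### 4.3. Uniform estimates.

The iterates depend on the scenarios, so we need bounds that hold at all points at once. We start with two routine estimates.

**Lemma 4.5 (sampling errors).** *It is likely that, for all $a,a'\in\mathbb B$ and all pools $D$ with at most $Cn$ points,*

$$|(\Phi_N-\Phi)(a)-(\Phi_N-\Phi)(a')|\le\Lambda\big(\|a-a'\|/\sqrt N+1/N\big), \tag{4.9}$$

$$|\mathcal E_N(a,D)-\mathcal E(a,D)|\le\Lambda\big(\|r_D\|_2\sqrt{n/N}+n/N\big). \tag{4.10}$$

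*Proof.* Take $(1/N)$-nets of $\mathbb B$ and $\Pi$, each with at most $N^C$ points. Since $s$ is 1-Lipschitz, Hoeffding's inequality gives (4.9) on the net, and rounding costs at most $C/N$.

For fixed $a$ and $D$, polar coordinates and the bound $r_D\le1$ on $S$ give $\mathbb E[r_D(a+\xi)^l]\le C^l\,l!\,\|r_D\|_2^2$ for $l\ge2$. By Bernstein's inequality [5, Thm. 2.10], the left-hand side of (4.10) exceeds $C(\|r_D\|_2\sqrt{t/N}+t/N)$ with probability at most $2e^{-t}$. Take $t=Cn\lambda$ and a union bound over the $N^{Cn}$ pairs $(a,D)$ formed from the nets. Rounding costs at most $C(1+\max_j\|\xi_j\|)/N$, and it is likely that this is at most $\Lambda/N$. ∎

The map $b\mapsto D(b)$ is discontinuous, so it cannot be handled by rounding alone. We use locality once more.

**Proposition 4.6.** *It is likely that, for all $b\in\mathbb B$ and all ways of breaking ties,*

$$\|r_{D(b)}\|_2\le\Lambda\theta^2\qquad\text{and}\qquad|Z(b)-\bar Z(a^\circ)|\le\Lambda\theta^2\|b-a^\circ\|+\Lambda\theta^4 .$$

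*Proof.* Put $\beta:=N^{-2}\le\theta^4$ and take a $\beta^2$-net of $\mathbb B$ with at most $N^C$ points. We may assume that the conclusions of Lemmas 4.2 and 4.3 and of Proposition 4.4 hold at every point of the net. Fix such a point $b'$, with vectors $d_j=b'+\xi_j$, directions $\omega_j$, and dual solutions $u_j$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors, and put $\tau:=2\sqrt m\,\beta^2$. Call $j$ *exceptional* if at least one of the following holds:

- $\|d_j\|<2\beta$;
- $|\angle(\omega_i,\omega_j)-\theta|\le2\beta$ for some $i<j$;
- $\delta_j:=\sum_l[s(d_j+\tau\mathbf e_l)+s(d_j-\tau\mathbf e_l)-2s(d_j)]>\beta^3$.

We have $\delta_j\ge0$, and $\mathbb E[\delta_j]\le C\beta^4$ by (2.1). Given the earlier scenarios, $j$ is therefore exceptional with probability at most $CN\beta=C/N$. By (4.3), it is likely that every point of the net has at most $\Lambda$ exceptional indices.

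Let $\|b-b'\|\le\beta^2$ and let $j$ be nonexceptional. In passing from $b'$ to $b$, its direction moves by an angle of at most $\beta$. Its dual solution also moves by at most $\beta$. Indeed, the convex function $d\mapsto s(d)-u_j^\top d$ takes values in $[0,\delta_j]$ at the points $d_j\pm\tau\mathbf e_l$, and hence on the ball of radius $2\beta^2$ around $d_j$. Its subgradients on the ball of radius $\beta^2$ thus have norm at most $\delta_j/\beta^2\le\beta$.

Let $\Omega$ be the union of the caps of radius $2\theta$ around the directions of the exceptional scenarios, taken both at $b'$ and at $b$. If $\omega_j\notin\Omega$, then $j$ is nonexceptional and has the same earlier neighbors at $b$ as at $b'$. Hence Lemma 4.2(iv) applies at $b'$ with $I'=I(b)$. The packing bounds at $b'$ and at $b$ then give $|I(b)\triangle I(b')|\le\Lambda$.

It follows that $D(b)$ is obtained from $D(b')$ by deleting and adding at most $\Lambda$ points, and then moving the others by at most $\beta$. The last operation changes the residual on $S$ by at most $\beta$. Lemma 4.3 gives $\|r_{D(b)}\|_2\le\Lambda\theta^2$ and $|Z(b)-Z(b')|\le\Lambda\theta^4$. We conclude by applying Proposition 4.4 at $b'$. ∎

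### 4.4. Proof of Theorem 4.1.

We restore the factor $K$ and assume the conclusions of Lemma 4.5 and Proposition 4.6. Let $D=D(b)$ for some $b\in\mathbb B$. By (4.1), (4.2), and (4.10), for all $a,a'\in\mathbb B$,

$$|\mathcal E_N(a,D)-\mathcal E(a',D)|\le\Lambda K\theta^2\|a-a'\|+\Lambda K\theta^4,\qquad\mathcal E(a',D)\le\Lambda K\theta^2. \tag{4.11}$$

Taking $a=a'=b=a(x)$ gives the first bound in (i). The vector $\bar\vartheta_x$ is a subgradient at $b$ of the convex function $\Phi_N-\mathcal E_N(\cdot,D)$. By (4.9) and (4.11), the increments of this function and of $\Phi$ along a step of length $\theta^2$ from $b$ differ by at most $\Lambda K\theta^4$. With (2.1), this yields $(\bar\vartheta_x-\nabla\Phi(b))^\top v\le\Lambda K\theta^2$ for every unit vector $v$, which completes (i).

For (ii), combine (4.9), (4.11) with $a'=a^\circ$, and Proposition 4.6. We obtain (3.1) with

$$\gamma=f(x^\circ)-F_*-\bar Z(a^\circ),\qquad\eta=\Lambda K\theta^2,\qquad\zeta=\Lambda K\theta^4 .$$

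Since $\sigma\le CK$ and $\theta^2\le3\epsilon$, Lemma 3.2 gives

$$F(x^k)-F_*\le\Lambda K^2\epsilon^2/\sigma+2(1+\operatorname{diam}X)V_k .$$

Finally, by (4.9), every $y\in X$ satisfies

$$|f(y)-f(x^\circ)-(F(y)-F_*)|\le\eta\rho(y)+\zeta\le\tfrac12(F(y)-F_*)+\eta^2/\sigma+\zeta .$$

Applying this to $x^k$ and to a minimizer of $f$ gives $f(x^k)-f_*\le\frac32(F(x^k)-F_*)+2\eta^2/\sigma+2\zeta$. ∎

## 5. Assessing sharpness.

We give two families of instances, indexed by $\epsilon\to0$, for any fixed $m\ge5$. In both, $x$ is a scalar, $\bar h=0$, $\Sigma$ is the identity, $R=2$, and $N=\lceil\epsilon^{-2m}\rceil$. The polytopes $\Pi$ converge to a convex body with nonempty interior, so $K$ and $1/\sigma$ stay bounded by (2.1). With $\lambda=\ln N$, the right-hand sides of (4.9) and (4.10) are $o(\theta^4)$. These two estimates do not depend on the order of the scenarios. All statements in this section hold with probability tending to one.

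### 5.1. The exponents cannot be improved.

**Proposition 5.1.** *There are instances as above, satisfying Assumption 1, for which $f(0)-f_0\ge\epsilon/C$, and for which Algorithm 1 started at $0$ stops there with $V_1=0$, although*

$$\min\{f(0)-f_*,\ F(0)-F_*\}\ge\epsilon^2/C .$$

*Proof.* Take $X=[0,1]$ and $T=\mathbf e_1$. Let $M\subset S$ be a finite set with $\max_{v\in M}v^\top\omega\ge1-\theta^3$ for all $\omega\in S$, and put

$$\Pi:=\operatorname{conv}\big(\{-1,1\}^m\cup(\mathbf e_1+M)\big).$$

Let $D=D(0)$, which almost surely consists of vertices. On each open orthant in the half-space $\{d_1<0\}$, the corresponding vertex of the cube is the unique dual solution. By Lemma 4.2(ii), each of these orthants contains a selected direction. Thus $r_D=0$ on that half-space.

Consider $G:=\{\omega\in S:\omega_{(1)}>0,\ \sum_{l\ge2}|\omega_{(l)}|\le1/2\}$, where $\omega_{(l)}$ is the $l$th coordinate. On $G$, every vertex of the cube falls short of $s(\omega)$ by at least $1/2-\theta^3$. A point $\mathbf e_1+v$ falls short by at least $1-v^\top\omega-\theta^3$. Since $|D|\le Cn$, caps of radius $\theta/C$ around the vectors $v$ represented in $D$ cover at most half of $G$. On the rest of $G$ we have $r_D\ge\theta^2/C$. Hence, for some $c_0=c_0(m)>0$,

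$$\mathcal E(0,D)\ge c_0\theta^2\qquad\text{and}\qquad\mathbf e_1^\top\nabla_a\mathcal E(0,D)=\mathbb E[r_D(\xi)\,\mathbf e_1^\top\xi]\ge2c_0\theta^2 .$$

The first inequality and (4.10) give the bound on $f(0)-f_0$.

Choose the cost $c$ so that $F'(0)=-c_0\theta^2$. Then $F_D'(0)\ge c_0\theta^2$. Both functions have second derivatives bounded by $C$. For $t=c_1\theta^2$, with $c_1=c_1(m)$ small, both $F(0)-F(t)$ and $F_D(0)-F_D(-t)$ are therefore at least $\theta^4/C$. By Lemma 4.5, so are $f(0)-f(t)$ and $f(0;D)-f(-t;D)$.

This proves the bound on the gaps. It also gives $g_0>0$, by (2.2) with $y=-t$. Hence $z^2=0$ and $V_1=0$. ∎

### 5.2. The order of the scenarios matters.

The next example shows that smoothness of the distribution does not suffice for Theorem 4.1.

**Proposition 5.2.** *There are instances as above with the following property. The sample can be reordered so that Algorithm 1, started at $0$ with any $t_1$ independent of $\epsilon$, never changes its serious point and either stops or drives $V_k$ to zero, although $f(0)-f_*\ge\epsilon/C$.*

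*Proof.* Take $X=[0,\theta^2]$ and $T=\mathbf e_m$. We associate with $y\in\mathbb R^{m-1}$ the direction of $(y,1)$, and write $|y|_1$ for its $\ell_1$ norm. Let $\mathcal G:=\tau\mathbb Z^{m-1}\cap[-1,1]^{m-1}$, and let $\mathcal P$ be the set of centers of the cubes of this grid. Here $\tau=C\theta$ is chosen so that the directions of the points of $\mathcal G\cup\mathcal P$ are at least $3\theta$ apart.

For $v\in\mathcal G$, put $u_v:=(2v,-\|v\|^2)$. For $p\in\mathcal P$, let $u_p$ be the average of the $u_v$ over the corners of its cube, plus $(\tau\theta/8)\mathbf e_m$. Let $\Pi$ be the convex hull of all these points.

At $(y,1)$, the point $u_v$ has value $\|y\|^2-\|y-v\|^2$. The value of $u_p$ exceeds that of the best corner of its cube by $\tau(\theta/8-|y-p|_1)$. Thus, for each $v\in\mathcal G\cup\mathcal P$, the point $u_v$ is the unique solution when $|y-v|_1<\theta/8$. No $u_p$ is optimal at a vector $d\ne0$ with last coordinate at most zero, so $u_p$ is optimal only within angle $\theta/8$ of the direction of $p$.

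A pool of vertices containing no $u_p$ has residual at least $\tau\theta/16$ at $(y,1)$ whenever $|y-p|_1\le\theta/16$ for some $p\in\mathcal P$. These directions have total measure at least $1/C$. Such a pool therefore satisfies $\mathcal E(0,D)\ge c_0\theta^2$ for some $c_0=c_0(m)>0$.

Order the scenarios as follows.

- First, for each $p\in\mathcal P$, list one scenario with $\|\xi_j\|\le\theta^2/2$ whose angle with $(p,1)$ lies in $(\theta/4,\theta/2)$.
- Next, for each $v\in\mathcal G\cup\mathcal P$, list one scenario for which $\xi_j-\theta^2\mathbf e_m$ is a positive multiple of some $(y,1)$ with $|y-v|_1<\theta/8$.
- List the remaining scenarios in any order.

These requirements describe at most $Cn$ disjoint sets, each of probability at least $\theta^{3m-1}/C$. Since $N\ge\theta^{-4m}$, all of them can be met.

At $x=0$, the first group is selected, and it blocks every direction in which some $u_p$ is optimal. Hence $f_0\le f(0)-(c_0-o(1))\theta^2$. At $x=\theta^2$, the first group points within $\pi/6$ of $-\mathbf e_m$. The whole second group is then selected, the pool contains all vertices, and the oracle is exact.

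Choose $c$ so that $F'(0)=-c_0/4$. By (4.9),

$$f(0)-f(\theta^2)=(c_0/4+o(1))\theta^2,\qquad\text{and hence}\qquad f_0<f(\theta^2).$$

The cuts at $0$ and $\theta^2$ minorize $f$ on $[-1,1]$. Their errors at the points where they are generated are $o(1)$, because collinearity bounds the error at $0$ by $K\theta\,N^{-1}\sum_j\|\xi_j\|$. By (4.9) and (2.1), both slopes equal $-c_0/4+o(1)$.

For small $\epsilon$, the first trial point is therefore $\theta^2$, with $v_1,\alpha_1>0$. Unless the algorithm stops at once, it makes a null step. The model then satisfies $\check f_2\ge f(\theta^2)>f_0$ on $X$, so $\alpha_2\le v_2<0$ for every stepsize. Noise attenuation repeats until the algorithm stops, or forever, with $V_2\le\theta^2/t_2\to0$. ∎

## 6. Concluding remarks.

Under the hypotheses of Theorem 4.1, the collinearity oracle makes an error of order at most $\epsilon$, but nearly the same error at all points close to the solution. The bundle method is insensitive to this common offset, and its gap is at most of order $\epsilon^2$, up to logarithms. Proposition 5.2 suggests a practical precaution: a sample that has been sorted should be shuffled before the oracle is used.

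The theorem has limits. Its constants deteriorate with $m$, and its sample sizes are far beyond those tested in [13], so it identifies a mechanism without certifying those experiments. It also does not say that collinearity is the best use of $n$ subproblems. By (4.9), solving exactly a subsample of size $n$ gives a gap of about $1/n$, which is less than $\epsilon^2$ when $m\ge6$. The cuts obtained in that way, however, are not lower bounds for $f$, whereas those of the collinearity oracle always are.

We have not determined the sharp rate for $m\le4$, for smaller samples, or for random $T$ or $q$. Random costs would require a different argument, since the residual is then no longer nonnegative.
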